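# Semidifferentiability of the Minimax of Analytic Fredholm Lagrangians at Degenerate States: Bordered Averaged Adjoint Approach

Claude

*Autonomous unpublished manuscript*

The value of a minimization problem governed by a *state equation* is the minimax of a Lagrangian. Delfour and Sturm expressed its right-hand side derivative with respect to a parameter as an inf-sup over states and *adjoint states*. Their two main hypotheses are equivalent to their conclusion, and at an isolated degenerate state that conclusion fails for almost every perturbation.

We remove these two hypotheses when the unperturbed problem is real analytic, has a Fredholm linearization, admits adjoint states, and satisfies a compactness condition. The perturbation must have a smooth first-order expansion on an auxiliary nondegenerate problem. This is automatic for regular perturbations, and we verify it for small inclusions in a semilinear elliptic equation.

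The derivative then exists in $[-\infty,+\infty]$ for almost every perturbation in a suitable finite dimensional family, and it is given by an inf-sup formula with a new term. The minimizers need not be isolated, and their degeneracy can be of any order and any finite multiplicity. We also give two criteria for an individual perturbation. Examples show that the exceptional perturbations cannot be avoided and that analyticity cannot be replaced by smoothness.

Keywords: Minimax, Lagrangian, averaged adjoint, degenerate state, Fredholm map, o-minimal structure, topological derivative.

2020 Mathematics Subject Classification: 49K35, 49K40, 49Q12, 90C31, 32B20.

## 1. Introduction

Danskin [10] showed in 1966 that an extremum depending on a parameter may have only one-sided derivatives, however smooth the data. Correa and Seeger [9] treated saddle points in 1985, and Delfour and Zolésio [14] brought that theory to shape optimization in 1988. In 2015 Sturm [17] dispensed with the saddle point by means of the *averaged adjoint*.

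Delfour and Sturm [13, Thm. 4.1] extended this approach to non-unique states and adjoint states. For $g(t)=\inf_x\sup_yG(t,x,y)$ they obtained

$$dg(0)=\inf_{x\in X(0)}\ \sup_{y\in Y(0,x)}d_tG(0,x,y),\tag{1}$$

with both extrema attained. Here $X(0)$ is the set of minimizing states and $Y(0,x)$ is the set of adjoint states. Variants, some with an extra term $R$ suited to topological derivatives, are given in [12] and [11]. In 2020 Sturm [18] replaced one of the hypotheses by the existence of paths of states that move by $o(\sqrt t)$.

These theorems make assumptions on the solutions of the perturbed problems. Formula (1) also has a limitation of its own. Since $Y(0,x)$ is an affine space, the supremum is $+\infty$ unless $d_tG(0,x,\cdot)$ is constant on it. At a given state with several adjoint states, this is an exceptional property of the perturbation. The hypotheses of [18, Thm. 2.10] force the same property, by [18, Lemma 2.15].

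In mathematical programming, the results of Bonnans and Shapiro [6] and Bai and Ye [3] rest on regularity of the constraints. The closest work on degenerate equality constraints is that of Arutyunov and Izmailov [2], who estimate the rate of change of the value using second-order regularity. For definable problems, Bolte, Pauwels and Traoré [5] proved in 2026 that the adjoint formula yields a conservative field under a constraint qualification. Bolte, Hochart and Pauwels [4] had shown that a generic shift of the constraints restores such a qualification. In the present paper the unperturbed problem is fixed and stays degenerate.

We prove the formula

$$dg(0)=\inf_{x\in X(0)}\ \inf_{q\in Q(x)}\ \sup_{y\in Y(0,x)}\big[d_tG(0,x,y)+R(x,y)+q(y)\big].\tag{2}$$

The new ingredient is a cone $Q(x)$ of affine functions that depends only on the unperturbed problem. Under Hypotheses (A1)–(A3) below, the right-hand side is always a lower bound, and it is the derivative for almost every perturbation. No constraint qualification, growth condition or second-order condition is imposed, and the existence of perturbed states is not assumed. In exchange we need compactness, analyticity and the Fredholm property, so the setting is narrower than the arbitrary vector spaces of [13].

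Several tools are classical: the Lyapunov–Schmidt reduction [7], the selection of solutions by transversal zeros of a Melnikov function (see [8]), graphical derivatives and exact penalties [16], and o-minimal geometry [15].

## 2. Abstract framework via the bordered averaged adjoint state

### 2.1. Minimax formulation and motivation

Let $X$ and $Y$ be real Banach spaces, with $Y$ reflexive, and let

$$G(t,x,y)=f(t,x)+\langle e(t,x),y\rangle,\qquad e(t,x)\in Y',\quad 0\le t\le\tau .$$

The set of states is $E(t)=\{x:e(t,x)=0\}$, and

$$g(t)=\inf_{x\in X}\sup_{y\in Y}G(t,x,y)=\inf_{x\in E(t)}f(t,x).$$

Denote by $X(0)$ the set of minimizers at $t=0$. The lower limit, upper limit and limit of $(g(t)-g(0))/t$ as $t\searrow0$ are written $\underline dg(0)$, $\overline dg(0)$ and $dg(0)$. Infinite values are allowed. Put

$$A(x)=D_xe(0,x),\qquad N(x)=\ker A(x)^*\subset Y,\qquad Y(0,x)=\{y:D_xG(0,x,y)=0\}.$$

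When it is not empty, $Y(0,x)$ is a translate of $N(x)$. A state is *degenerate* if $N(x)\neq\{0\}$.

We first explain why the formula itself has to change. Under the standing hypotheses (H0)–(H2) of [13, Thm. 4.1], let $x^0\in X(0)$, let $y^0\in Y(0,x^0)$, and let $y^t$ be an averaged adjoint state. The identity $g(t)=G(t,x^0,y^t)$ of [13, (19)] gives

$$R_t:=\Big\langle e(t,x^0),\frac{y^t-y^0}t\Big\rangle=\frac{g(t)-g(0)}t-\frac{G(t,x^0,y^0)-G(0,x^0,y^0)}t .$$

Along subsequences, (H3) asks that $\liminf R_t\ge0$ for some $x^0$ and all $y^0$. Similarly, (H4) asks that $\limsup R_t\le0$ for all $x^0$ and some $y^0$.

Suppose that (1) holds with attained extrema. Then $R_t\to dg(0)-d_tG(0,x^0,y^0)$, so (H3) holds at the minimizing $x^0$. Hypothesis (H4) holds too, because an affine function on an affine space is constant or unbounded above. Thus (H3) and (H4) together are equivalent to the conclusion.

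That conclusion fails in very simple cases. For $G=x^k+y(x^k-t)$ on $\mathbb R\times\mathbb R$, $k\ge2$, we have $g(t)=t$ and $Y(0,0)=\mathbb R$. The right-hand side of (1) is $+\infty$.

### 2.2. Definitions and hypotheses

Identify $(a,c)\in\mathbb R\times Y'$ with the affine function $y\mapsto a+\langle c,y\rangle$, and set

$$F_t(x)=\big(f(t,x)-g(0),\,e(t,x)\big)=G(t,x,\cdot)-g(0).$$

**Hypothesis (A1).** The value $g(0)$ is finite, and $Y(0,x)\ne\varnothing$ for $x\in X(0)$. If $t_k\to0$ in $[0,\tau]$, $e(t_k,x_k)\to0$ and $\limsup f(t_k,x_k)\le g(0)$, then a subsequence of $(x_k)$ converges to a point of $X(0)$.

**Hypothesis (A2).** On an open set $U\supset X(0)$ the maps $F_t$ are $C^2$, their first and second derivatives are bounded uniformly in $(t,x)$, and $F_t\to F_0$ pointwise as $t\searrow0$. The map $F_0$ is real analytic on $U$, and $A(x)$ is a Fredholm operator for $x\in X(0)$.

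By (A1), $X(0)$ is nonempty and compact. Since surjectivity is an open condition, there are finite dimensional subspaces $Z\subset Y'$ such that

$$\operatorname{Im}A(x)+Z=Y'\qquad\text{for all }x\in X(0).\tag{3}$$

Given such a $Z$, let $\pi:Y'\to Y'/Z$ be the quotient map and $Z^\perp\subset Y$ the annihilator of $Z$.

For $\bar x\in X(0)$ let $n=\dim A(\bar x)^{-1}(Z)$. Choose $\ell\in\mathcal L(X,\mathbb R^n)$ injective on $A(\bar x)^{-1}(Z)$, and put

$$H_t(x)=\big(\pi e(t,x),\,\ell(x-\bar x)\big).$$

Then $DH_0(\bar x)$ is an isomorphism. Suppose that $DH_t(\bar x)$ is invertible with $\|DH_t(\bar x)^{-1}\|\le M$ for all small $t\ge0$. Choose a closed ball $B\subset U$, of centre $\bar x$ and radius $\rho$, on which $\|DH_t(x)-DH_t(\bar x)\|\le1/(2M)$. Let $\Xi\subset\mathbb R^n$ be the closed ball of centre $0$ and radius $\rho/(4M)$. We call $(\bar x,\ell,B,\Xi)$ a *chart*, with *domain*

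$$O=\{x\in\operatorname{int}B:\ \ell(x-\bar x)\in\operatorname{int}\Xi\}.$$

For small $t$,

$$\|x-x'\|\le2M\|H_t(x)-H_t(x')\|,\qquad x,x'\in B.\tag{4}$$

By the contraction principle, for small $t$ and all $\xi\in\Xi$ the equation $H_t(x)=(0,\xi)$ has exactly one solution $x^t_\xi$ in $B$, and it lies in $\operatorname{int}B$. This *bordered state* is $C^1$ in $\xi$. For $t=0$ it is analytic near $\Xi$, by the analytic inverse function theorem [7]. By (4),

$$\|x^t_\xi-x^0_\xi\|\le2M\|e(t,x^0_\xi)-e(0,x^0_\xi)\|.\tag{5}$$

The right-hand side tends to $0$ uniformly on $\Xi$, by equicontinuity and compactness.

**Definition 2.1.** For $\eta\in Y$, the *bordered averaged adjoint state* $y^t_{\xi,\eta}$ is the solution $y$ of

$$\int_0^1D_xG\big(t,x^0_\xi+s(x^t_\xi-x^0_\xi),y\big)h\,ds=0\quad\forall h\in\ker\ell,\qquad y-\eta\in Z^\perp.\tag{6}$$

Every average of $DH_t$ over points of $B$ has an inverse of norm at most $2M$. Hence the corresponding average of $\pi D_xe(t,\cdot)$ maps $\ker\ell$ isomorphically onto $Y'/Z$, whose dual is $Z^\perp$. It follows that (6) has a unique solution, and that

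$$\|y-y^t_{\xi,\eta}\|\le C\,\big(\text{norm of the residual of }y\text{ in (6)}\big)\qquad\forall y\in Y.\tag{7}$$

The residual is measured in $(\ker\ell)'\times Z'$, and $C$ is independent of $t$ and $\xi$. At $t=0$ the solution is analytic in $\xi$.

**Hypothesis (A3).** There are a space $Z$ satisfying (3), finitely many charts whose domains cover $X(0)$, and a function $T(x,y)$ with the following property. In each chart and for each $\eta\in Y$, with $x=x^0_\xi$ and $y=y^0_{\xi,\eta}$,

$$\frac{G(t,x,y)-G(0,x,y)}t+\Big\langle e(t,x),\frac{y^t_{\xi,\eta}-y}t\Big\rangle\longrightarrow T(x,y)\tag{8}$$

uniformly in $\xi\in\Xi$, and the limit is a $C^\infty$ function of $\xi\in\operatorname{int}\Xi$.

When the two terms converge separately we write $T=d_tG+R$, as in (2). Hypothesis (A3) is a uniform version of the hypotheses of the singleton theorem [13, Thm. 3.1]. It concerns only the bordered problem, which is uniquely solvable and nondegenerate.

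**Definition 2.2.** For $x\in X(0)$, let $Q(x)$ be the set of norm limits

$$q=\lim_{k\to\infty}\frac{F_0(x_k)+(s_k,0)}{t_k},\qquad x_k\to x,\quad t_k\searrow0,\quad s_k\ge0 .$$

It is a cone of affine functions on $Y$, and it contains $0$. Define

$$V=\inf_{x\in X(0)}\ \inf_{q\in Q(x)}\ \sup_{y\in Y(0,x)}\big[T(x,y)+q(y)\big].\tag{9}$$

By Lemma 3.2 below, $T(x,\cdot)$ is affine on $Y(0,x)$. Its linear part $m_x:N(x)\to\mathbb R$ is the *Melnikov functional*.

**Definition 2.3.** Let $W$ be an open subset of a finite dimensional space. A family of Lagrangians $G^w$, $w\in W$, is *rich* if:

- its members coincide at $t=0$ and satisfy (A1)–(A3) with the same $Z$ and the same charts;
- $T^w$ is affine in $w$;
- for all $x\in X(0)$ and $\nu\in N(x)\setminus\{0\}$, the function $w\mapsto m^w_x(\nu)$ is not constant.

### 2.3. Summary of the results

(i) Under (A1)–(A3), Theorem 4.1 gives $\underline dg(0)\ge V$, and $dg(0)=V$ for almost every member of a rich family. It also gives two criteria for an individual Lagrangian.

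(ii) Corollary 4.4 shows that the new term disappears under an error bound. Corollary 4.5 computes it for a simple kernel with a degeneracy of any order.

(iii) Hypothesis (A3) is verified for regular perturbations in Proposition 3.1, and for topological perturbations of a semilinear equation in Theorem 5.3.

## 3. Reduction to the singleton case: The limit problem

### 3.1. First-order expansion of the bordered problem

**Proposition 3.1 (Regular perturbations).** *Assume* (A1) *and* (A2). *Suppose that $DF_t(x)\to DF_0(x)$ in norm for each $x\in U$, and that $(F_t-F_0)/t$ converges uniformly on compact subsets of $U$ to a $C^\infty$ map. Then* (A3) *holds for every $Z$ satisfying* (3), *with $T=d_tG(0,\cdot,\cdot)$.*

**Proof.** Since $DH_t(\bar x)\to DH_0(\bar x)$, each $\bar x\in X(0)$ is the centre of a chart, and finitely many domains cover $X(0)$. By (5) and the equicontinuity of the $DF_t$, the residual of $y=y^0_{\xi,\eta}$ in (6) tends to $0$ uniformly in $\xi$. By (7), so does $y^t_{\xi,\eta}-y$.

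This difference lies in $Z^\perp$, while $e(0,x^0_\xi)\in Z$. In the second term of (8) we may therefore replace $e(t,x)$ by $e(t,x)-e(0,x)=O(t)$. Hence that term tends to $0$ uniformly. The first term converges uniformly to a smooth function of $\xi$. □

From now on (A1)–(A3) are assumed. In each chart define

$$\Psi_t(\xi)=(\varphi_t(\xi),\lambda_t(\xi))=F_t(x^t_\xi)\in\mathbb R\times Z .$$

Thus $x^t_\xi$ is a state exactly when $\lambda_t(\xi)=0$.

**Lemma 3.2.** *There is a continuous map $\dot\Psi=(\dot\varphi,\dot\lambda):\Xi\to\mathbb R\times Z$, smooth in $\operatorname{int}\Xi$, such that*

$$\Psi_t=\Psi_0+t\dot\Psi+o(t)\quad\text{uniformly on }\Xi.\tag{10}$$

*If $x=x^0_\xi\in X(0)$, then $T(x,y)=\dot\Psi(\xi)(y)$ for $y\in Y(0,x)$, and*

$$m_x(\nu)=\langle\dot\lambda(\xi),\nu\rangle,\qquad\operatorname{Im}D\lambda_0(\xi)=Z\cap\operatorname{Im}A(x).\tag{11}$$

**Proof.** Drop the indices $\xi,\eta$. Since $x^t-x^0\in\ker\ell$, equation (6) gives

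$$g(0)+\Psi_t(\xi)(\eta)=G(t,x^t,y^t)=G(t,x^0,y^t)=G(t,x^0,y^0)+\langle e(t,x^0),y^t-y^0\rangle .$$

So the left-hand side of (8) equals $(\Psi_t(\xi)-\Psi_0(\xi))(\eta)/t$. An element of $\mathbb R\times Z$ is determined by its values at finitely many fixed $\eta$, and (10) follows.

If $y\in Y(0,x)$, then $y^0_{\xi,y}=y$. This gives the expressions of $T$ and $m_x$. Finally, $D\lambda_0(\xi)=A(x)D_\xi x^0_\xi$, and the image of $D_\xi x^0_\xi$ is $A(x)^{-1}(Z)$. □

### 3.2. The limit problem

In each chart put

$$\Gamma_t=\{(\xi,a,c)\in\Xi\times\mathbb R\times Z:\ \varphi_0(\xi)\le ta,\ \lambda_0(\xi)=tc\},\qquad t>0 .$$

These sets are closed and nonempty. Let $\Gamma$ be the closed set of limits of sequences $p_k\in\Gamma_{t_k}$ with $t_k\searrow0$. The *value* of $p=(\xi,a,c)\in\Gamma$ is $v(p)=a+\dot\varphi(\xi)$. We call $p$ *feasible* if $c+\dot\lambda(\xi)=0$, and *interior* if $\xi\in\operatorname{int}\Xi$.

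**Lemma 3.3.**

(i) *If $(\xi,q)\in\Gamma$, then $x^0_\xi\in X(0)$ and $q\in Q(x^0_\xi)$.*

(ii) *Let $x\in X(0)\cap O$, $\xi=\ell(x-\bar x)$, $q\in Q(x)$ and $h\in X$. If $\tilde q=q+DF_0(x)h$ belongs to $\mathbb R\times Z$, then $(\xi,\tilde q)\in\Gamma$.*

(iii) *$V$ is the infimum of $v(p)$ over the feasible points of all charts. It is also the infimum over the interior feasible points.*

**Proof.** (i) Let $(\xi_k,a_k,c_k)\in\Gamma_{t_k}$ converge to $(\xi,q)$. Then $\lambda_0(\xi)=0$ and $\varphi_0(\xi)\le0$, so $x^0_\xi\in X(0)$. In Definition 2.2 take $x_k=x^0_{\xi_k}$ and $s_k=t_ka_k-\varphi_0(\xi_k)$.

(ii) Take $x_k,t_k,s_k$ defining $q$, and put $x_k'=x_k+t_kh$. Then $(F_0(x_k')+(s_k,0))/t_k\to\tilde q$, so $\pi e(0,x_k')=o(t_k)$. With $\xi_k=\ell(x_k'-\bar x)$, inequality (4) gives $\|x_k'-x^0_{\xi_k}\|=o(t_k)$. Hence $(\Psi_0(\xi_k)+(s_k,0))/t_k\to\tilde q$.

(iii) If $p=(\xi,q)$ is feasible, then $T(x^0_\xi,\cdot)+q$ equals $v(p)$ on $Y(0,x^0_\xi)$. By (i), $V\le v(p)$.

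Conversely, suppose that the supremum in (9) has a finite value $\alpha$ for some $(x,q)$. Choose a chart with $x\in O$, so that $x=x^0_\xi$ with $\xi\in\operatorname{int}\Xi$. The affine function $\dot\Psi(\xi)+q$ is constant on $Y(0,x)$, so its linear part annihilates $N(x)$. Since $A(x)$ has closed range, that linear part equals $-A(x)h$ for some $h$.

By (ii), $(\xi,q+DF_0(x)h)$ is an interior feasible point. Its value is $\alpha$, because the affine function $DF_0(x)h$ vanishes on $Y(0,x)$. □

### 3.3. Stratification and persistence

We use the following facts from [15, §§2 and 4]. A function analytic near a closed ball, restricted to that ball, is definable in the o-minimal structure $\mathbb R_{\rm an}$. Sets described from definable sets by first-order formulas are definable. Moreover:

- A definable function of one variable has one-sided limits in $[-\infty,+\infty]$.
- A definable family of nonempty sets has a definable selection.
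- Given a definable map and a finite $r$, its domain is a union of cells of a finite cylindrical decomposition into $C^r$ cells, and the map is continuous on each of them.

For $\theta>0$ write $\theta\cdot(\xi,a,c)=(\xi,\theta a,\theta c)$. Then $\theta\cdot\Gamma_{\theta t}=\Gamma_t$ and $\theta\cdot\Gamma=\Gamma$.

**Lemma 3.4.** *The set $\Gamma$ is a finite disjoint union of $C^{2n+2}$ submanifolds, called strata, each invariant under $p\mapsto\theta\cdot p$. For each compact subset $K$ of a stratum there are continuous maps $\sigma_t:K\to\Gamma_t$, defined for small $t>0$, that converge uniformly to the identity as $t\searrow0$.*

**Proof.** The family $(\Gamma_t)$ and the set $\Gamma$ are definable. The points $(\xi,0,0)$ of $\Gamma$ belong to every $\Gamma_t$. Decompose the set of these points into cells, and take $\sigma_t=\mathrm{id}$ there.

Let $\Gamma^1$ be the compact set of points of $\Gamma$ with $|(a,c)|=1$, for a Euclidean norm. For $p\in\Gamma^1$, the function $t\mapsto\operatorname{dist}(p,\Gamma_t)$ is definable and has lower limit $0$, so it tends to $0$. It is $1$-Lipschitz in $p$, so the convergence is uniform on $\Gamma^1$. Select definably a point $\sigma(p,t)\in\Gamma_t$ nearest to $p$.

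Take a $C^{2n+2}$ cell decomposition for $\sigma$ on $\Gamma^1\times(0,1)$, with $t$ as the last coordinate. It induces a partition of $\Gamma^1$ into cells $S^1$. The lowest cell of $S^1\times(0,1)$ has the form

$$\{(p,t):p\in S^1,\ 0<t<\tau_1(p)\},$$

where $\tau_1$ is continuous and positive. The map $\sigma$ is continuous on this cell. Put

$$S=\{\theta\cdot p:\theta>0,\ p\in S^1\},\qquad\sigma_t(\theta\cdot p)=\theta\cdot\sigma(p,\theta t).$$

On a compact subset of $S$, $\theta$ stays in a compact subset of $(0,\infty)$ and $\tau_1(p)$ has a positive lower bound. The assertions follow. □

For an interior point $p=(\xi,a,c)$ of a stratum $S$ and $h\in\mathbb R^n$, set

$$\Theta(p,h)=c+D\lambda_0(\xi)h+\dot\lambda(\xi)\in Z .$$

An interior feasible point $p_0\in S$ is *transversal* if $\Theta$, as a map on $S\times\mathbb R^n$, is a submersion at $(p_0,0)$.

**Lemma 3.5.** *If $p_0$ is transversal, then $E(t)\neq\varnothing$ for small $t$ and $\overline dg(0)\le v(p_0)$.*

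**Proof.** On a small closed ball of $Z$ centred at $0$ there is a continuous map $\zeta\mapsto(p(\zeta),h(\zeta))$ such that $p(\zeta)\in S$ is interior,

$$\Theta(p(\zeta),h(\zeta))=\zeta,\qquad(p(0),h(0))=(p_0,0).$$

Let $\xi(\zeta)$ and $\xi_t(\zeta)$ be the first components of $p(\zeta)$ and $\sigma_t(p(\zeta))$. Put $\tilde\xi_t(\zeta)=\xi_t(\zeta)+th(\zeta)$. For small $t$ this is a continuous map into $\Xi$. By (10), uniformly in $\zeta$,

$$\Psi_t(\tilde\xi_t(\zeta))=\Psi_0(\xi_t(\zeta))+tD\Psi_0(\xi(\zeta))h(\zeta)+t\dot\Psi(\xi(\zeta))+o(t).$$

Since $\sigma_t(p(\zeta))\in\Gamma_t$ converges uniformly to $p(\zeta)$, we obtain

$$\frac{\lambda_t(\tilde\xi_t(\zeta))}t=\zeta+o(1),\qquad\frac{\varphi_t(\tilde\xi_t(\zeta))}t\le v(p(\zeta))+D\varphi_0(\xi(\zeta))h(\zeta)+o(1).$$

Fix a small $\varepsilon>0$. For all small $t$, the continuous map $\zeta\mapsto\zeta-\lambda_t(\tilde\xi_t(\zeta))/t$ sends the ball $\|\zeta\|\le\varepsilon$ into itself. By Brouwer's theorem it has a fixed point. The corresponding bordered state belongs to $E(t)$. Therefore

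$$\overline dg(0)\le\max_{\|\zeta\|\le\varepsilon}\big[v(p(\zeta))+D\varphi_0(\xi(\zeta))h(\zeta)\big].$$

Let $\varepsilon\to0$. □

## 4. Multivalued case

### 4.1. Main theorem

**Theorem 4.1.** *Let $G(t,x,y)=f(t,x)+\langle e(t,x),y\rangle$ satisfy* (A1)–(A3), *and let $V\in[-\infty,+\infty]$ be given by* (9).

(i) *We have $\underline dg(0)\ge V$.*

(ii) *For every rich family $(G^w)$, and for Lebesgue almost every $w$, the derivative $dg^w(0)$ exists and*

$$dg^w(0)=\inf_{x\in X(0)}\ \inf_{q\in Q(x)}\ \sup_{y\in Y(0,x)}\big[T^w(x,y)+q(y)\big].$$

*The family $G^w=G-t\langle w,y\rangle$, $w\in Z$, is always rich, with $T^w=T-\langle w,\cdot\rangle$.*

(iii) *For $G$ itself, $dg(0)$ exists and equals $V$ under either of the following conditions.*

- (a) *For each $x\in X(0)$, either $N(x)=\{0\}$, or $\dim N(x)=1$ and $m_x\ne0$.*
- (b) *$V>-\infty$, and there are $\delta,C_0>0$ such that $\|y\|\le C_0$ whenever*
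$$0<t<\delta,\quad\operatorname{dist}(x,X(0))<\delta,\quad\|e(t,x)\|\le\delta t,\quad D_xG(t,x,y)=0 .$$

(iv) *There is a function $c:[0,\tau]\to Z$, with $c(0)=0$ and $c(t)=o(t)$, such that the minimax of $G(t,x,y)-\langle c(t),y\rangle$ has right-hand side derivative $V$ at $0$.*

(v) *If $V$ is finite, there are $\hat x\in X(0)$, $\hat q\in Q(\hat x)$ and $\hat y\in Y(0,\hat x)$ such that $\hat q(\hat y)=0$ and*

$$V=T(\hat x,\hat y)=\sup_{y\in Y(0,\hat x)}\big[T(\hat x,y)+\hat q(y)\big].$$

**Proof.** (i) We prove a stronger statement. For each real $\alpha<V$ there is $\delta>0$ such that

$$0<t<\delta,\quad e(t,x)\in Z,\quad\|e(t,x)\|\le\delta t\quad\Longrightarrow\quad f(t,x)>g(0)+\alpha t.\tag{12}$$

Otherwise there are $t_k\searrow0$ and $x_k$ with $e(t_k,x_k)\in Z$, $e(t_k,x_k)=o(t_k)$ and $f(t_k,x_k)\le g(0)+\alpha t_k$. By (A1) we may assume that $x_k$ converges to a point in the domain of a chart. Then $x_k=x^{t_k}_{\xi_k}$ for large $k$, with $\xi_k\to\xi$. The points

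$$\Big(\xi_k,\ \alpha-\frac{\varphi_{t_k}(\xi_k)-\varphi_0(\xi_k)}{t_k},\ \frac{\lambda_0(\xi_k)}{t_k}\Big)$$

belong to $\Gamma_{t_k}$. By (10) they converge to $(\xi,\alpha-\dot\varphi(\xi),-\dot\lambda(\xi))$. This point is feasible and has value $\alpha<V$, which contradicts Lemma 3.3 (iii).

(ii) Fix a chart and a stratum, and let $S$ be the set of its interior points. We claim that $(p,h,w)\mapsto\Theta^w(p,h)$ is a submersion on $S\times\mathbb R^n\times W$.

Let a linear form on $Z$ annihilate the image of the derivative at some point, and put $x=x^0_\xi$. By (11), the form vanishes on $Z\cap\operatorname{Im}A(x)$. By (3), it is therefore $\langle\cdot,\nu\rangle$ for some $\nu\in N(x)$. It also annihilates the derivative in $w$, so the affine function $w\mapsto m^w_x(\nu)$ is constant. Hence $\nu=0$, which proves the claim.

The zero set of this submersion is a $C^{2n+2}$ manifold of dimension

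$$\dim W+\dim S+n-\dim Z\le\dim W+2n+1 .$$

By Sard's theorem, almost every $w$ is a regular value of its projection to $W$. For such $w$, $0$ is a regular value of $\Theta^w$.

There are finitely many charts and strata. So, for almost every $w$, all interior feasible points of $G^w$ are transversal. Lemmas 3.5 and 3.3 (iii) then give $\overline dg^w(0)\le V^w$, and part (i) gives $\underline dg^w(0)\ge V^w$.

Subtracting $tw\in Z$ from $e(t,x)$ preserves (A1) and (A2). It changes neither $H_t$ nor (6), and it replaces $T$ by $T-\langle w,\cdot\rangle$. By (3), no nonzero $\nu\in N(x)$ annihilates $Z$. So this family is rich.

We prove (iv) next, since it is used in (iii).

(iv) If $V=+\infty$, take $c=0$. Otherwise choose feasible points $p_j$ with $v(p_j)\to V$. Apply Lemma 3.4 to $K=\{p_j\}$ and use (10). This gives bordered states $x_j(t)$ and numbers $\tau_j$, strictly decreasing to $0$, such that for $0<t\le\tau_j$

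$$\|e(t,x_j(t))\|\le t/j,\qquad f(t,x_j(t))\le g(0)+t\,(v(p_j)+1/j).$$

Put $x(t)=x_j(t)$ for $\tau_{j+1}<t\le\tau_j$. Then

$$e(t,x(t))\in Z,\qquad e(t,x(t))=o(t),\qquad\limsup_{t\searrow0}\frac{f(t,x(t))-g(0)}t\le V.\tag{13}$$

Take $c(t)=e(t,x(t))$ for $0<t\le\tau_1$, and $c(t)=0$ otherwise. The upper bound follows from (13) and the lower bound from (12).

(iii)(a) Let $p=(\xi,a,c)$ be an interior feasible point and $x=x^0_\xi$. If $N(x)=\{0\}$, then $D\lambda_0(\xi)$ is onto $Z$ by (11).

If $N(x)=\mathbb R\nu$, the image of $D\lambda_0(\xi)$ is the hyperplane of $Z$ annihilated by $\nu$. The vector $(0,a,c)$ is tangent to the stratum, by its invariance under scaling. The derivative of $\Theta$ sends this vector to $c$, and $\langle c,\nu\rangle=-m_x(\nu)\neq0$.

In both cases $p$ is transversal, and we conclude as in (ii).

(iii)(b) By (i) we may assume that $V$ is finite. Decrease $\delta$ so that (12) holds with $\alpha=V-1$. Choose a Euclidean norm $|\cdot|\ge\|\cdot\|$ on $Z$ and a number $L>\max(C_0,2/\delta)$. Define

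$$J_t(x)=f(t,x)+L|e(t,x)|,$$
$$P_t=\{x:\ e(t,x)\in Z,\ |e(t,x)|\le\delta t,\ J_t(x)\le g(0)+(V+1)t\}.$$

For small $t$, the set $P_t$ contains the point $x(t)$ of (13). By (A1), it lies in the union of the chart domains and within distance less than $\delta$ of $X(0)$. It is therefore a finite union of images of closed subsets of the balls $\Xi$ under $\xi\mapsto x^t_\xi$, and so it is compact.

Let $x^*=x^t_{\xi^*}$ minimize $J_t$ on $P_t$, the chart being chosen so that $x^*\in O$. By (12), $L|e(t,x^*)|<2t$, so $|e(t,x^*)|<\delta t$. Hence $\xi^*$ is an unconstrained local minimizer of $\varphi_t+L|\lambda_t|$.

Suppose that $c^*=e(t,x^*)\neq0$. Choose $\eta\in Y$ that represents on $Z$ the derivative of $L|\cdot|$ at $c^*$. As for (6), there is $y\in\eta+Z^\perp$ such that $D_xG(t,x^*,y)$ vanishes on $\ker\ell$.

The function $\xi\mapsto G(t,x^t_\xi,y)=g(0)+\Psi_t(\xi)(\eta)$ is stationary at $\xi^*$, and the image of $D_\xi x^t_\xi$ is a complement of $\ker\ell$. Thus $D_xG(t,x^*,y)=0$. But $\langle c^*,y\rangle=L|c^*|$ gives $\|y\|\ge L>C_0$, a contradiction.

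So $x^*\in E(t)$ and $g(t)\le J_t(x^*)\le J_t(x(t))$. By (13), $\overline dg(0)\le V$.

(v) Take feasible points of a single chart whose values tend to $V$. They form a bounded sequence, and $\Gamma$ is closed. Hence some feasible point $(\xi,\hat q)$ has value $V$. With $\hat x=x^0_\xi$, we have $T(\hat x,\cdot)+\hat q=V$ on $Y(0,\hat x)$.

If $\hat q$ is not constant on $Y(0,\hat x)$, it has a zero $\hat y$ there. If it equals a constant $a$ there, the choices $q=0$ and $q=2\hat q$ in (9) give $V\le V-a$ and $V\le V+a$. Then $a=0$, and any $\hat y$ will do. □

**Remark 4.2.** Suppose that $X(0)$ is finite and consists of degenerate states, and consider $G-t\langle w,y\rangle$. The quantity $\inf_x\sup_yT^w(x,y)$ is finite only if $\langle w,\cdot\rangle=m_x$ on $N(x)$ for some $x$. These $w$ form a finite union of proper affine subspaces of $Z$. So [13, Thm. 4.1] can apply only on a null set of $w$, whereas Theorem 4.1 applies on a set of full measure.

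The modification in (iv) changes neither $G(0,\cdot,\cdot)$ nor $T$. Hence, whenever these two data determine the derivative, its value must be $V$.

**Remark 4.3.** The existence of adjoint states is needed only to express the result in the form (9). Without it, define $V$ as the infimum of $v(p)$ over the interior feasible points. The proofs of (i), of (iv), and of (ii) for $G-t\langle w,y\rangle$ remain valid. In (i) the limit point is interior, and in (ii) the derivative of $\Theta^w$ in $w$ is $-\mathrm{id}_Z$.

### 4.2. Specialization to an error bound and to a simple kernel

**Corollary 4.4.** *Assume* (A1)–(A3), *and suppose that $\operatorname{dist}(x,E(0))\le C\|e(0,x)\|$ near $X(0)$. Then Theorem* 4.1 *holds with*

$$V=\inf_{x\in X(0)}\ \sup_{y\in Y(0,x)}T(x,y).$$

**Proof.** Let $x_k,t_k,s_k$ define $q\in Q(x)$. Choose $x_k'\in E(0)$ with $\|x_k-x_k'\|=O(t_k)$. For $y\in Y(0,x)$ we have $G(0,x_k,y)-G(0,x_k',y)=o(t_k)$. Hence

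$$q(y)=\lim_k\frac{f(0,x_k')-g(0)+s_k}{t_k}\ge0 .$$

So $q=0$ is optimal in (9). □

For regular perturbations this yields formula (1) in cases (ii) and (iii) of the theorem, without assuming (H3) and (H4). Its value may be $+\infty$.

**Corollary 4.5.** *Assume* (A1)–(A3). *Let $X(0)=\{x\}$, $\dim\ker A(x)=1$, $N(x)=\mathbb R\nu$ and $m=m_x(\nu)\ne0$. Choose $b\in Y'$ with $\langle b,\nu\rangle=1$. Let $\gamma$ be a regular analytic parametrization of the curve $\{e(0,\cdot)\in\mathbb Rb\}$ with $\gamma(0)=x$. Suppose that, for some integer $k$ and some $c\ne0$,*

$$e(0,\gamma(\xi))=c\,\xi^kb+O(\xi^{k+1}),\qquad f(0,\gamma(\xi))=g(0)+a\,\xi^k+O(\xi^{k+1}).$$

*Let $\hat y$ be the unique element of $Y(0,x)$ with $a+c\langle b,\hat y\rangle=0$. Then $dg(0)=T(x,\hat y)$ if $k$ is odd or $mc<0$. Otherwise $dg(0)=+\infty$.*

**Proof.** Parts (i) and (ii) of Lemma 3.3 involve only $t=0$, so they can be used with $Z=\mathbb Rb$. They show that the restrictions of the elements of $Q(x)$ to $Y(0,x)$ are the functions

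$$q=s+\theta^k\big(a+c\langle b,\cdot\rangle\big),\qquad s\ge0,\quad\theta\in\mathbb R .$$

At $\hat y+r\nu$, the function $T(x,\cdot)+q$ equals $T(x,\hat y)+s+r(m+c\theta^k)$. Its supremum over $r$ is finite exactly when $c\theta^k=-m$. Apply Theorem 4.1 (iii)(a). □

## 5. Examples

### 5.1. Two restrictions that cannot be removed

In both examples $X=Y=Z=\mathbb R$.

**Example 5.1 (Exceptional perturbations).** Let $G=x^2+y(x^4-b^2t^2)$ with $b\ge0$. Hypotheses (A1)–(A3) hold with $T=0$, and $V=0$. But $g(t)=bt$. So no formula built from $G(0,\cdot,\cdot)$ and $T$ gives the derivative for every perturbation.

**Example 5.2 (Analyticity).** Let $\psi(x)=xe^{-1/x^2}$ and

$$G^w=\psi(x)\sin(1/x)+y(\psi(x)-tw),$$

extended by continuity at $x=0$. The data are $C^\infty$, and every hypothesis except analyticity holds. For each $w\neq0$, the quotient $g^w(t)/t=w\sin(1/\psi^{-1}(tw))$ has no limit.

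### 5.2. Application of Theorem 4.1 to topological derivatives

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $X=Y=H^1_0(\Omega)$. Fix $\mu\in\mathbb R$, $r\in L^\infty(\Omega)$, and $\kappa>0$ with $\kappa\ne1$. Let $j(\cdot,u)$ be a polynomial in $u$ of degree at most $4$ with coefficients in $L^\infty(\Omega)$.

Fix distinct points $z_1,\dots,z_I\in\Omega$. For $w\in(0,\infty)^I$, let $\omega_t$ be the union of the balls of centres $z_i$ and volumes $w_it$. Put $\beta_t=\kappa$ in $\omega_t$ and $\beta_t=1$ elsewhere, and consider

$$G^w(t,u,y)=\int_\Omega j(\cdot,u)+\beta_t\nabla u\cdot\nabla y+(u^3-\mu u-r)\,y\;dx .$$

Here $N(u)=\ker(-\Delta+3u^2-\mu)$. The coefficient $P$ below, and the corrector used to compute it, are known from the nondegenerate theory [1, 19].

**Theorem 5.3.** *Assume that $Y(0,u)\neq\varnothing$ for all $u\in X(0)$.*

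(i) *Hypotheses* (A1)–(A3) *hold, with $Z$ and charts independent of $w$, and*

$$T^w(u,y)=P\sum_{i=1}^Iw_i\nabla u(z_i)\cdot\nabla y(z_i),\qquad P=\frac{d(\kappa-1)}{\kappa+d-1}.$$

(ii) *Suppose that for each $u\in X(0)$ and each $\nu\in N(u)\setminus\{0\}$ there is an $i$ with $\nabla u(z_i)\cdot\nabla\nu(z_i)\neq0$. Then $dg^w(0)$ exists and is given by* (9) *for almost every $w$. If $I=1$, this holds for every $w$.*

**Proof.** Given (i), the assumption in (ii) says that the family is rich. For $I=1$ it says that each $m_u$ is injective. So (ii) follows from Theorem 4.1 (ii) and (iii)(a). We prove (i).

*Compactness.* Let $t_k\to0$ and $e(t_k,u_k)\to0$. Testing with $u_k$ bounds $u_k$ in $H^1_0$. A subsequence converges to some $u$, weakly in $H^1_0$ and strongly in $L^4$. Since $\beta_{t_k}\nabla u\to\nabla u$ in $L^2$, testing with $u_k-u$ gives strong convergence in $H^1_0$, and $u\in E(0)$.

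The set $E(0)$ is thus compact. It is nonempty, since it contains a minimizer of the coercive energy of the equation. Hypothesis (A1) follows. Hypothesis (A2) holds on any bounded open $U\supset X(0)$, because the $F_t$ are polynomials with uniformly bounded coefficients and $A(u)$ is a compact perturbation of $-\Delta$.

*Charts.* By density, choose $Z$ and the components of each $\ell$ in $C_c^\infty(\Omega)$. For $\bar u\in X(0)$, the operators $DH_t(\bar u)$ are Fredholm of index $0$. We claim that they are uniformly bounded below as soon as $|\omega_t|$ is small.

Otherwise there are inclusions of vanishing volume and unit vectors $v_k$ whose images tend to $0$. The testing argument above gives a subsequence converging strongly to a unit vector in $\ker DH_0(\bar u)=\{0\}$, which is impossible. So $M$ can be chosen independently of $w$. The second derivatives of $F_t$ do not involve $\beta_t$, so the charts can too.

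*Regularity.* Fix a chart and $\eta$, and write $u=u^0_\xi$, $u^t=u^t_\xi$, $y=y^0_{\xi,\eta}$ and $y^t=y^t_{\xi,\eta}$. Up to terms in a fixed finite dimensional subspace of $C_c^\infty(\Omega)$,

$$-\Delta u=r+\mu u-u^3,\qquad-\Delta y=(\mu-3u^2)y-\partial_uj(\cdot,u).$$

The right-hand sides lie in $L^2$, so $u,y\in H^2_{\rm loc}\subset L^\infty_{\rm loc}$. They therefore lie in $L^\infty_{\rm loc}$, so $u,y\in C^{1,1/2}_{\rm loc}$. Each step is a bounded linear or multilinear operation. Hence $u$ and $y$ depend analytically on $\xi$ with values in $C^{1,1/2}$ near the $z_i$. All estimates below are uniform in $\xi\in\Xi$.

*The state.* We have

$$\langle e(t,u)-e(0,u),\psi\rangle=(\kappa-1)\int_{\omega_t}\nabla u\cdot\nabla\psi\,dx=O(\sqrt t)\,\|\nabla\psi\|_{L^2(\omega_t)}.\tag{14}$$

By (5), $(u^t-u)/\sqrt t$ is bounded in $H^1_0$. Let $v$ be a weak limit along $t_k\searrow0$ and $\xi_k\to\xi$. Subtract the two bordered equations, test with a fixed $\psi\in Z^\perp$, and divide by $\sqrt{t_k}$. The contribution of (14) tends to $0$, so $DH_0(u^0_\xi)v=0$ and $v=0$. By compact embedding,

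$$\|u^t-u\|_{L^4}=o(\sqrt t).\tag{15}$$

*The adjoint state.* Let $\varepsilon_i$ be the radius of the $i$-th ball $\omega_{t,i}$, and let $\gamma_\kappa=(\kappa-1)/(\kappa+d-1)$. Define

$$K_i(x)=-\gamma_\kappa\,\nabla y(z_i)\cdot(x-z_i)\,\min\Big\{1,\frac{\varepsilon_i^d}{|x-z_i|^d}\Big\},\qquad K^t=\sum_i\chi_iK_i .$$

The $\chi_i\in C^\infty_c(\Omega)$ are fixed, have disjoint supports, and equal $1$ near $z_i$.

The function $K_i$ is continuous, and harmonic off $\partial\omega_{t,i}$. The identity $\kappa(1-\gamma_\kappa)=1+(d-1)\gamma_\kappa$ shows that $\beta_t(\nabla y(z_i)+\nabla K_i)$ has a continuous normal component across $\partial\omega_{t,i}$. On the support of $\nabla\chi_i$, both $K_i$ and $\nabla K_i$ are $O(t)$. Hence

$$\int_\Omega\beta_t\nabla K^t\cdot\nabla\psi\,dx+(\kappa-1)\sum_i\int_{\omega_{t,i}}\nabla y(z_i)\cdot\nabla\psi\,dx=O(t)\|\psi\|_{H^1_0}.\tag{16}$$

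Direct integration gives $\|K^t\|_{L^4}=O(t^{1/d+1/4})=o(\sqrt t)$.

Insert $y+K^t$ in (6) and subtract the equation of $y$. By (16) and the Hölder continuity of $\nabla y$, the gradient terms leave a residual $o(\sqrt t)$. By Hölder's inequality, the remaining terms and the side condition leave a residual bounded by

$$C\big(\|u^t-u\|_{L^4}+\|K^t\|_{L^4}\big),$$

which is $o(\sqrt t)$ by (15). So (7) gives $\|y^t-y-K^t\|_{H^1_0}=o(\sqrt t)$.

*The limit* (8). Put $\Sigma=\sum_iw_i\nabla u(z_i)\cdot\nabla y(z_i)$. The first term of (8) tends to $(\kappa-1)\Sigma$. Since $\langle e(0,u),y^t-y\rangle=0$, (14) shows that the second term equals

$$\frac{\kappa-1}t\int_{\omega_t}\nabla u\cdot\nabla K^t\,dx+o(1)=-(\kappa-1)\gamma_\kappa\Sigma+o(1).$$

The sum of the two limits is $P\Sigma$, which is analytic in $\xi$. □

### 5.3. Application of Corollary 4.5: Least squares at a fold

Let $u^0\in C_c^\infty(\Omega)$ be nonnegative and nonzero. Let $\mu$ be the first Dirichlet eigenvalue of $-\Delta+3(u^0)^2$, with eigenfunction $\nu>0$ normalized in $L^2$. Take

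$$r=-\Delta u^0+(u^0)^3-\mu u^0,\qquad j=(u-u^0)^2,$$

and one inclusion of volume $t$ centred at $z$. Then $X(0)=\{u^0\}$ and $Y(0,u^0)=\mathbb R\nu$. With $b=\nu$ and $\gamma'(0)=\nu$, the data of Corollary 4.5 are

$$k=2,\quad a=1,\quad c=3\int_\Omega u^0\nu^3dx>0,\quad\hat y=-\frac\nu c,\quad m=P\,\nabla u^0(z)\cdot\nabla\nu(z).$$

If $m>0$, then $dg(0)=+\infty$. If $m<0$, then

$$dg(0)=-\frac{d(\kappa-1)}{\kappa+d-1}\;\frac{\nabla u^0(z)\cdot\nabla\nu(z)}{3\int_\Omega u^0\nu^3\,dx}.$$

Both cases occur. If $\|u^0\|_\infty$ is small, then $\int\nabla u^0\cdot\nabla\nu=\int(\mu-3(u^0)^2)u^0\nu>0$. So $\nabla u^0(z)\cdot\nabla\nu(z)>0$ at some $z$, and there $m$ has the sign of $\kappa-1$.

When $m<0$ the derivative is finite, and both $R$ and $q$ contribute to it. The right-hand side of (1) is $+\infty$, with or without the term $R$.
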